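# A Cube-Root Law for Max–Min Fair Multi-Agent Bandits with Shared Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max–min fair bandit learning when agents take turns on the arms and coordinate only through collisions. Near-logarithmic regret is known when each agent keeps an arm to herself. We show that this guarantee does not survive time sharing. Whenever the fair value $\rho^*$ is limited by competition, every protocol leaves the worst-off agent $\Omega(T^{1/3})$ short of $T\rho^*$ at most horizons $T$, even if the reward distributions are known. Conversely, one protocol achieves $O(T^{1/3})$ on almost every instance without knowing the distributions, their support or the horizon. With free messages the regret is polylogarithmic, so collision-only coordination has a polynomial price. For $N$ agents on $M<N$ arms with a known common reward law of mean $R$ and variance $\sigma^2$, the optimal rate is $(\sigma^2RMT/N)^{1/3}$ up to universal constants.

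## 1 Introduction

Wireless cells and computing clusters usually have more users than channels or servers. A permanent assignment then leaves someone with nothing, so a fair system must let the users take turns. The max–min criterion asks for a schedule that maximizes the total reward of the user who receives least.

Leshem [1] studies max–min fair learning by $N$ agents on $N$ arms, where an agent sees only her own rewards and collisions. His algorithm does not use the horizon, and his regret bound against the best fixed assignment is $O(N^3f(\log T)\log T)$ for a slowly diverging $f$. He leaves open how to combine max–min learning with arm sharing when agents outnumber arms.

This paper determines how far the guarantee extends. Consider two identical agents and one arm. A controller would serve whoever is behind. Without a controller, neither agent knows how lucky the other has been. After $\tau$ silent slots their totals differ by about $\sqrt\tau$, and a message wastes a slot. Exchanging news every $\tau$ slots therefore costs about $\sqrt\tau+T/\tau$, which is at best of order $T^{1/3}$. We prove that no use of timing, silence or shared randomness improves this order, and that it can be attained while learning a general instance.

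### 1.1 Prior work on fair bandit learning

Bistritz et al. [2] introduced max–min fairness under collisions. Like [1], they compete with a fixed assignment. Boyarski et al. [3] share arms among a larger number of agents, but do not optimize the minimum reward.

For the sum of rewards, deliberate collisions are a cheap way to communicate, and distributed algorithms attain the centralized logarithmic order [4, 5, 6]. Shi et al. [6] extend this to nonlinear objectives evaluated slot by slot. Liu and Sellke [7] prove a price of decentralization when agents cannot communicate at all. Our lower bound allows arbitrary coded collisions.

Cumulative max–min objectives have been studied with a controller. Lim et al. [8] maximize the smallest expected total. Harada et al. [9] use the smallest realized total, as we do, and obtain worst-case bounds of order $\sqrt T$ up to logarithms. Our bounds concern each fixed instance.

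The cube-root balance between fixed intervention costs and diffusive drift goes back to Miller and Orr [10], and a related trade-off appears in event-triggered control [11]. Here we must show that it binds every distributed protocol. Our algorithm borrows the re-solving of a linear program from [12], the transmission of differences from [6], and the encoding of a message in the position of a collision from [5].

### 1.2 Contributions and limitations

An instance is *contested* if every agent could exceed $\rho^*$ were she alone. It is *regular* if its dual linear program has a unique solution, which holds for almost all mean rewards. On regular contested instances we prove the following.

| Coordination | Regret | Result |
|---|---|---|
| Collisions, all horizons | $\Theta(T^{1/3})$ | Theorems 3.1 and 5.1 |
| Polylogarithmically many collisions, all horizons | at least $\sqrt T/\mathrm{polylog}\,T$ | Theorem 3.1 |
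| Free messages, all horizons | $O(\log^3T)$ | Proposition 6.2 |
| Collisions, one known horizon | $O(\log^2T)$ | Proposition 6.2 |

The lower bounds hold at all but an arbitrarily small fraction of horizons. Suppose that the means are comparable, the variances are comparable, and no agent carries nearly all the dual weight. Then the leading constants in the first row differ by only $O((\log N)^{1/3})$. For identical known distributions we remove this factor (Proposition 6.1). Neither assumption on the instance can be dropped (Proposition 6.3).

The lower bound concerns realized totals. It does not apply to the smallest expected total, under which giving the arm forever to one random agent counts as fair. Our learning protocol shares estimates, so it lacks the reward privacy sought in [1], although the lower bound covers private protocols too. Its local computation is exponential, and its additive constant can be very large.

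## 2 The max–min fair sharing problem

There are $N\ge2$ agents and $M\ge1$ arms. In slot $t$, each agent selects an arm or stays idle. If agent $n$ is alone on arm $m$, she is *served* and receives $u_n(t)=r_{n,m}(t)$. Otherwise $u_n(t)=0$. She observes only $u_n(t)$.

The rewards $r_{n,m}(t)$ are independent, have laws that do not depend on $t$, and lie in $(0,B]$ for an unknown $B$. Their means are $R_{n,m}$ and their standard deviations are $\sigma_{n,m}>0$. Let $R_-,R_+$ be the extreme means and $\sigma_-,\sigma$ the smallest and largest standard deviations. Put
$$\chi=\max\{R_+/R_-,\ \sigma/\sigma_-\}.$$

In a *collision-only protocol*, an agent's action is a function of her own past observations and of a random seed independent of the rewards. For the lower bound, the seed may be shared and the functions may depend on the agent and the instance. Asymptotic notation hides constants that depend on the instance.

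For an action profile $\mathbf a$, let $\mu_n(\mathbf a)$ be the mean utility of agent $n$. An *allocation* is a collision-free profile, and $\mathcal A$ is the set of allocations. Every profile has the same vector $\mu$ as some allocation, obtained by idling the colliding agents. A *mixture* is a distribution $x$ on $\mathcal A$, and $\mu(x)=\sum_{\mathbf a}x_{\mathbf a}\mu(\mathbf a)$. Define
$$\rho^*=\max_x\min_n\mu_n(x),\qquad U_n(T)=\sum_{t\le T}u_n(t),\qquad \operatorname{Reg}(T)=T\rho^*-\mathbb E\min_nU_n(T).$$
The noise $X_n(T)=\sum_{t\le T}\bigl(u_n(t)-\mu_n(\mathbf a(t))\bigr)$ is a martingale with increments bounded by $B$.

By the minimax theorem, $\rho^*$ is the minimum over probability vectors $\lambda$ of
$$h(\lambda)=\max_{\mathbf a\in\mathcal A}\langle\lambda,\mu(\mathbf a)\rangle .$$
A minimizer is called a *weight vector*. The instance is *regular* if the weight vector is unique. It is *contested* if $\rho^*<\min_n\max_mR_{n,m}$, which says that no weight vector is a coordinate vector.

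Fix a weight vector $\lambda$ and put $\gamma=\sum_n\lambda_n(1-\lambda_n)$. This is positive on contested instances. Define the *waste* and the *imbalance* by
$$w(t)=\rho^*-\langle\lambda,\mu(\mathbf a(t))\rangle\ge0,\qquad D(q)=\langle\lambda,q\rangle-\min_nq_n\ge0 .$$
With $W(T)=\mathbb E\sum_{t\le T}w(t)$, we have
$$\operatorname{Reg}(T)=W(T)+\mathbb E\,D(U(T)).\tag{1}$$
The function $D$ is positively homogeneous, subadditive and $2$-Lipschitz for $\|\cdot\|_\infty$.

**Lemma 2.1 (Typical instances).** Almost every matrix of means is regular. Every weight vector satisfies $\gamma\ge1-MR_+/(NR_-)$. If $N>M$ and all means equal $R$, the instance is regular and contested, with $\rho^*=RM/N$ and $\gamma=1-1/N$.

*Proof.* Weight vectors are the normalized maximizers of $\sum_n\nu_n$ on the polytope $\{\nu\ge0:h(\nu)\le1\}$. Multiplying row $n$ of the means by $\theta_n>0$ amounts to maximizing $\sum_n\nu_n/\theta_n$ on the same polytope. The maximizer is unique for almost every $\theta$, and Fubini's theorem gives the first claim.

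The second claim follows from $R_-\max_n\lambda_n\le\rho^*\le MR_+/N$ and $\gamma\ge1-\max_n\lambda_n$. For equal means, $h(\lambda)$ is $R$ times the sum of the $M$ largest weights, which only the uniform vector minimizes. ∎

*Relation to the regret of [1].* The per-slot minimum used in [1] is always zero when $N>M$, so rewards must be accumulated first. This change alone does not produce polynomial regret. Let $N=M$, let all means be distinct, and let $\rho_0$ be the value of the best fixed assignment. Every optimal assignment gives $\rho_0$ to the same agent $i$ and at least $\rho_0+g$ to the others, for some $g>0$. If $K$ slots are not optimal, then
$$\min_nU_n(T)\ge T\rho_0-(\rho_0+g)K+X_i(T)-\sum_{n\ne i}\bigl(X_i(T)-X_n(T)-gT\bigr)^+ .$$
The last sum has bounded expectation, since $(x-c)^+\le x^2/(4c)$. Near-logarithmic regret in the sense of [1] therefore implies a near-logarithmic shortfall of realized totals from $T\rho_0$.

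## 3 A lower bound for collision-only protocols

Let $\operatorname{Col}(T)$ be the expected number of slots up to $T$ that contain a collision.

**Theorem 3.1 (Few horizons have small regret).** For every contested instance there are $y_0$ and $C$ such that every collision-only protocol satisfies, for all $y\ge y_0$,
$$\#\{t\ge1:\operatorname{Reg}(t)\le y\}\le\frac{K_\chi\,y^3}{\gamma^3\sigma^2\rho^*},\tag{2}$$
where $K_\chi$ depends only on $\chi$. Moreover, for all $T$,
$$\#\{t\le T:\operatorname{Reg}(t)\le y\}\le Cy^2\bigl(1+\operatorname{Col}(T)\bigr).\tag{3}$$

In particular, for each $\varepsilon>0$ and all large $T$, all but $\varepsilon T$ horizons $t\le T$ have
$$\operatorname{Reg}(t)>\gamma\bigl(\varepsilon\sigma^2\rho^*T/K_\chi\bigr)^{1/3}.$$
The algorithm of [1] collides only during its ordering and matching phases. By (3), an extension that keeps the number of collisions polylogarithmic has regret at least $\sqrt T/\mathrm{polylog}\,T$ at most horizons.

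### 3.1 The cost of being heard

Agent $n$ is *heard* in a slot if she shares an arm with exactly one other agent. This is the only way her action can affect another agent's observation. Fix a window $I=(t_1,t_2]$. Let $E_n$ be the event that $n$ is heard during $I$, and put $W_I=W(t_2)-W(t_1)$.

**Lemma 3.2 (Signals cause waste).** $\sum_n\lambda_n\mathbb P(E_n)\le2W_I/R_-$.

*Proof.* In slot $t$, keep the served agents in place, give each arm selected by exactly two agents to the one of larger weight, and idle everyone else. This allocation has weighted value at most $\rho^*$. Hence $w(t)\ge\frac{R_-}{2}\sum_{n\text{ heard}}\lambda_n$. Sum over $I$ and take expectations. ∎

### 3.2 The cost of silence

We use Rosenthal's inequality [13, Theorem 2.12]. There is a universal $C_4\ge1$ such that a sum $Z$ of martingale differences $d_t$, with total conditional variance $\langle Z\rangle$, satisfies
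$$\mathbb EZ^4\le C_4\Bigl(\mathbb E\langle Z\rangle^2+\sum_t\mathbb Ed_t^4\Bigr).$$
Put $v_-=\sigma_-^2/R_+$, $v_+=\sigma^2/R_-$ and $p=1/(9C_4\chi^6)$. Note that $v_+/v_-\le\chi^3$.

**Lemma 3.3 (Silence causes imbalance).** Let $y\ge y_0$, where $y_0$ depends only on the instance. Suppose that $\operatorname{Reg}(t_1),\operatorname{Reg}(t_2)\le y$ and $\tau=t_2-t_1\ge y^2/(v_-\rho^*)$. Then, with $z=\frac12\sqrt{v_-\rho^*\tau}$,
$$4y+2NW_I\ \ge\ z\Bigl(p\gamma-2\sum_n\lambda_n\mathbb P(E_n)\Bigr).\tag{4}$$

*Proof.* Fix $n$ with $\lambda_n>0$. Run the protocol a second time with the same seed and rewards, except that the rewards of agent $n$ during $I$ are replaced by independent copies. Primes refer to the second run. The runs have the same law and agree up to $t_1$.

*Step 1: agent $n$ is served often.* Let $A=\sum_{t\in I}\mu_n(\mathbf a(t))$. Over $I$, the total $U_n$ grows by $A$ plus noise, while $\langle\lambda,U\rangle$ grows by $\rho^*\tau-\sum_{t\in I}w(t)$ plus noise. Also $|q_n-\langle\lambda,q\rangle|\le D(q)/\lambda_n$ for every $q$. Applying (1) at both ends of $I$ gives
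$$\mathbb E|A-\rho^*\tau|\le 2y/\lambda_n+y+2B\sqrt\tau=O(\sqrt\tau).$$
Since $0\le A\le B\tau$, it follows that $\mathbb EA\sim\rho^*\tau$ and $\mathbb EA^2\sim(\rho^*\tau)^2$ as $y\to\infty$, uniformly over protocols.

*Step 2: her noise differs between the runs.* Let $Z=X_n(t_2)-X_n'(t_2)$. Given the past of both runs, the two profiles in a slot of $I$ are fixed and her two rewards are independent. Thus $Z$ is a sum of martingale differences bounded by $2B$, and
$$v_-(A+A')\le\langle Z\rangle\le v_+(A+A').$$
For large $y_0$, Step 1 gives $\mathbb EZ^2\ge v_-\rho^*\tau$ and $\mathbb EZ^4\le5C_4(v_+\rho^*\tau)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(|Z|\ge z)\ge\frac9{16}\cdot\frac{(\mathbb EZ^2)^2}{\mathbb EZ^4}\ge p .$$

*Step 3: nobody compensates for the difference.* Let $G$ be the event that $n$ is not heard during $I$ in either run. Then $\mathbb P(G)\ge1-2\mathbb P(E_n)$.

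On $G$, every other agent has the same actions and utilities in both runs up to $t_2$. This follows by induction on the slot. Equal observations produce equal actions, and an agent who is alone among the agents other than $n$ is not joined by $n$ in either run.

Hence, on $G$, we have $\lambda_n(A-A')=\sum_{t\in I}(w'(t)-w(t))$, and the quantity $V_n=\min_{j\ne n}U_j(t_2)$ equals $V_n'$. Since $U_n(t_2)-U_n'(t_2)=Z+A-A'$,
$$2\,\mathbb E|U_n(t_2)-V_n|\ \ge\ \mathbb E\bigl[|Z+A-A'|\mathbf 1_G\bigr]\ \ge\ z\bigl(p-2\mathbb P(E_n)\bigr)-\frac{2W_I}{\lambda_n}.\tag{5}$$

*Step 4: summing over agents.* Write $U=U(t_2)$ and let $i$ minimize $U_i$. For $n\ne i$ we have $V_n=U_i$, so $\sum_{n\ne i}\lambda_n|U_n-V_n|=D(U)$. Also $(1-\lambda_i)(V_i-U_i)\le D(U)$. Therefore
$$\sum_n\lambda_n(1-\lambda_n)|U_n-V_n|\le2D(U).$$
Multiply (5) by $\lambda_n(1-\lambda_n)$, sum over the support of $\lambda$, and use $\mathbb ED(U)\le y$. ∎

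### 3.3 Counting horizons

*Proof of Theorem 3.1.* Call $t$ *good* if $\operatorname{Reg}(t)\le y$. Let
$$\tau_0=\left\lceil\frac{2^{10}y^2}{p^2\gamma^2v_-\rho^*}\right\rceil .$$
Let $s_1$ be the first good time, and $s_{j+1}$ the first good time that is at least $s_j+\tau_0$. The intervals $[s_j,s_j+\tau_0)$ cover all good times. Lemma 3.3 applies to each window $I=(s_j,s_{j+1}]$, with $z\ge16y/(p\gamma)$.

If $W_I<p\gamma R_-/8$, then Lemma 3.2 and (4) give $4y+NR_-\ge8y$, which is false for large $y$. So each window has $W_I\ge p\gamma R_-/8$. Since $W(s_j)\le y$, there are at most $1+8y/(p\gamma R_-)$ times $s_j$. For large $y$, the number of good times is thus at most
$$\frac{2^{14}y^3}{p^3\gamma^3R_-v_-\rho^*}.$$
As $R_-v_-\ge\sigma^2/\chi^3$, this proves (2) with $K_\chi=2^{14}\chi^3/p^3$.

For (3), enlarge $\tau_0$ by a constant factor so that $z\ge(8+4N)y/(p\gamma)$. Since $W_I\le y$, inequality (4) gives $\sum_n\lambda_n\mathbb P(E_n)\ge p\gamma/4$. Each window therefore contains a collision with probability at least $p\gamma/4$, and at most $4\operatorname{Col}(T)/(p\gamma)$ windows end by time $T$. ∎

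## 4 Learning a max–min optimal schedule

The agents know only $N$ and $M$. After an ordering phase they restart the clock and run epochs $k=1,2,\ldots$. Epoch $k$ has exactly $H=2^k$ slots, and any step still running at its end is abandoned. All ties are broken by a common rule.

### 4.1 Agent ordering

The agents run the ordering routine of [1], using blocks of $N$ slots on arm 1 to emulate $N$ arms. It gives them ranks $1,\ldots,N$ and ends simultaneously for all of them, in finite expected time. This adds a constant to the regret.

### 4.2 Exploration phase

Each agent–arm pair is sampled $k^2$ times, one agent at a time. Each agent then computes the empirical means and variances of all her samples since the ordering phase. She rounds each to the nearest point of $\{2^{-k},2\cdot2^{-k},\ldots,k\}$.

### 4.3 Matching phase

Each agent sends her estimates to every other agent, one bit per slot. The receiver selects arm 1, and the sender joins her to send a one. This takes $O(k)$ slots.

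Hats denote quantities computed from these common estimates. The agents choose a minimizer $\hat\lambda$ of $\hat h$ and put $\hat\rho=\hat h(\hat\lambda)$. They then set
$$\hat{\mathcal A}=\{\mathbf a\in\mathcal A:\langle\hat\lambda,\hat\mu(\mathbf a)\rangle\ge\hat\rho-k^{-1/4}\},$$
$$\hat S=(\hat\sigma^2\hat\rho H\ln2N)^{1/3},\qquad\tau=\lceil\hat R_+H/\hat S\rceil,\qquad\delta=\sqrt\tau/k .$$
An optimal mixture for $\hat R$ is supported on $\hat{\mathcal A}$ and has value $\hat\rho>0$. Hence every agent is served by some allocation in $\hat{\mathcal A}$. Let $x^\circ$ be the uniform mixture on $\hat{\mathcal A}$.

### 4.4 Exploitation

Let $Y$ be the vector of utilities collected since this phase began. The agents keep a common estimate $q$ of $Y$, initially zero, and repeat three steps.

1. **Plan.** Among the mixtures $x=(1-1/k)x'+x^\circ/k$ with $x'$ supported on $\hat{\mathcal A}$, choose one that maximizes the smallest coordinate of $\bar q=q+\tau\hat\mu(x)$.
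2. **Batch.** Play for $\tau$ slots. In the $s$-th slot, use the allocation $\mathbf a$ for which $sx_{\mathbf a}$ most exceeds its number of uses so far in the batch.
3. **Report.** Agent $n$ computes the integer $b_n\in[-k^2,k^2]$ nearest to $(Y_n-\bar q_n)/\delta$. The agents share $b$ and set $q\leftarrow\bar q+\delta b$.

In Step 2 the excesses sum to one, so the chosen allocation has positive excess. After $s$ slots, each count is therefore below $sx_{\mathbf a}+1$. The counts sum to $s$, so each is within $|\mathcal A|$ of $sx_{\mathbf a}$.

In Step 3, the vector $b$ travels along $1\to2\to\cdots\to N$, with each agent filling in her entry, and then travels back. A hop from $i$ to $j$ takes $(2k^2+1)^N$ slots. During a hop, everyone plays a fixed allocation of $\hat{\mathcal A}$ that serves $j$. In the single slot whose position encodes the message, agent $i$ selects the arm of $j$ instead. A report thus lasts $k^{O(1)}$ slots, and each agent takes part in at most four collisions.

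## 5 Regret analysis

**Theorem 5.1 (Explicit regret bound).** On every regular instance, the protocol of Section 4 satisfies, for all $T$,
$$\operatorname{Reg}(T)\le C_0+125\sqrt\chi\,\bigl(\sigma^2\rho^*T\ln2N\bigr)^{1/3},$$
where $C_0<\infty$ does not depend on $T$.

Let $\mathcal A^*=\{\mathbf a\in\mathcal A:\langle\lambda,\mu(\mathbf a)\rangle=\rho^*\}$ be the set of allocations without waste. Put $S=(\sigma^2\rho^*H\ln2N)^{1/3}$. We assume throughout that $k$ is large, and charge earlier epochs to $C_0$.

### 5.1 Exploration errors

**Lemma 5.2 (Stability of the weights).** Let $\epsilon=\max_{n,m}|\hat R_{n,m}-R_{n,m}|$. There are $\kappa,\epsilon_0>0$, depending only on the instance, with the following properties.

(a) Every minimizer $\hat\lambda$ of $\hat h$ satisfies $\|\hat\lambda-\lambda\|_1\le2\epsilon/\kappa$.

(b) Let $\epsilon\le\epsilon_0$, and let $g\in\mathbb R^N$ satisfy $D(g)\le\epsilon_0$. If $x$ maximizes $\min_n(g_n+\hat\mu_n(x))$ among mixtures on $\mathcal A^*$, then $D(g+\hat\mu(x))=0$.

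*Proof.* Let $h^*(\nu)=\max_{\mathbf a\in\mathcal A^*}\langle\nu,\mu(\mathbf a)\rangle$. This convex function agrees with $h$ near $\lambda$, so $\lambda$ is its unique minimizer on the simplex. It is piecewise linear, so for some $\kappa>0$,
$$h(\nu)\ge h^*(\nu)\ge\rho^*+\kappa\|\nu-\lambda\|_1 .$$
Part (a) follows from $|\hat h-h|\le\epsilon$.

For (b), take a dual solution $\nu$, that is, a minimizer on the simplex of $\langle\nu,g\rangle+\max_{\mathbf a\in\mathcal A^*}\langle\nu,\hat\mu(\mathbf a)\rangle$. Comparing $\nu$ with $\lambda$ gives
$$\min_ng_n+h^*(\nu)-\epsilon\le\langle\lambda,g\rangle+\rho^*+\epsilon .$$
Hence $\kappa\|\nu-\lambda\|_1\le3\epsilon_0$. For small $\epsilon_0$, the support of $\nu$ contains that of $\lambda$. By complementary slackness, $g_n+\hat\mu_n(x)$ is minimal at every $n$ in the support of $\nu$. ∎

Let $\mathcal G$ be the event that both of the following hold, for a sufficiently large constant $C$.

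- For every pair and every $j\le2H$, the empirical mean and variance of its first $j$ samples have error at most $C\sqrt{k/j}$.
- For all $s<s'\le2H$, we have $\|X(s')-X(s)\|_\infty\le C\sqrt{k(s'-s)}$.

The inequalities of Hoeffding and Azuma, with a union bound, give $\mathbb P(\mathcal G^c)=O(1/H)$.

**Lemma 5.3 (Accuracy of the estimates).** On $\mathcal G$, we have $\epsilon=O(k^{-1/2})$ and $\hat{\mathcal A}=\mathcal A^*$. The length $\tau$ is within a factor two of $R_+H/S$, and $\|\hat\mu(\mathbf a)-\mu(\mathbf a)\|_\infty=O(k/\sqrt H)$ for all $\mathbf a\in\mathcal A^*$.

*Proof.* Every pair has at least $k^2$ samples, which gives the claims about $\epsilon$ and $\tau$. By Lemma 5.2(a), each estimated gap $\hat\rho-\langle\hat\lambda,\hat\mu(\mathbf a)\rangle$ has error $O(k^{-1/2})$. The true gaps are zero on $\mathcal A^*$ and bounded away from zero elsewhere, so the tolerance $k^{-1/4}$ separates them.

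The same conclusions hold in epoch $k-1$. Complete batches fill at least half of that epoch, and each gives every allocation of $\mathcal A^*$ a share $\Omega(1/k)$. Every pair used by $\mathcal A^*$ thus has $\Omega(H/k)$ samples, which gives the last claim. ∎

### 5.2 Tracking errors

Let $q^j,\bar q^j,x^j$ be the quantities in the $j$-th plan. Let $\xi^j(s)$ be the increment of $X$ over the first $s$ slots of batch $j$, and put $\xi^0=0$.

**Lemma 5.4 (Only recent noise matters).** On $\mathcal G$, after $s$ slots of batch $j$,
$$D(Y)\le2\|\xi^{j-1}(\tau)\|_\infty+2\|\xi^j(s)\|_\infty+O(\delta).\tag{6}$$
The bound with $s=\tau$ holds throughout the following report. Moreover, each agent is served at most $2\tau\rho^*/R_-$ times per batch.

*Proof.* Here $\tau=\Theta(H^{2/3})$ and $\delta=\Theta(H^{1/3}/k)$. We show by induction that, at the start of batch $j$,
$$\|Y-q^j\|_\infty\le\delta,\qquad D(q^j)\le2k\sqrt\tau.\tag{7}$$
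This is clear for $j=1$. Given (7), the vector
$$g=\frac{q^j+\tau\hat\mu(x^\circ)/k}{(1-1/k)\tau}$$
has $D(g)=o(1)$. Lemma 5.2(b) therefore gives $D(\bar q^j)=0$.

Within the batch, rounding the counts contributes an error $O(1)$. By Lemma 5.3, estimation contributes $O(\tau k/\sqrt H)=o(\delta)$. So after $s$ slots,
$$\|Y-q^j-s\hat\mu(x^j)-\xi^j(s)\|_\infty\le2\delta.\tag{8}$$
At the end of the batch, $\|Y-\bar q^j\|_\infty\le C\sqrt{k\tau}+2\delta\le k^2\delta$. The reported numbers are therefore in range, and the rounding error is at most $\delta/2$. During the report, $Y$ changes by $k^{O(1)}\le\delta/2$. Finally, $D(q^{j+1})\le2\delta\|b\|_\infty\le2k\sqrt\tau$. This proves (7) for $j+1$.

The same estimates give $D(q^{j+1})\le2\|\xi^j(\tau)\|_\infty+O(\delta)$. The vector $q^j+s\hat\mu(x^j)$ is a convex combination of $q^j$ and $\bar q^j$, so its imbalance is at most $D(q^j)$. Together with (8), this proves (6).

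For the last claim, suppose first that all weights are positive. Then the coordinates of $\bar q^j$ are equal, and by (7) those of $q^j$ differ by $o(\tau)$. Since $\langle\lambda,\mu(x^j)\rangle=\rho^*$, we get $\mu_n(x^j)=\rho^*+o(1)$ for all $n$. Each service has mean at least $R_-$, so the claim follows.

Suppose instead that $\lambda_n=0$ for some $n$. Take an allocation in $\mathcal A^*$ that serves $n$. It serves every agent of positive weight, since otherwise such an agent could take the arm of $n$ and increase the weighted value. Hence $\rho^*\ge R_-$, and the claim is trivial. ∎

### 5.3 Regret computation

Fix a slot $t$ of epoch $k$. We bound the waste and the imbalance accumulated from the start of the epoch through $t$.

**Exploration and matching regret.** These phases contribute $O(k^2)$. The event $\mathcal G^c$ contributes $O(H)\,\mathbb P(\mathcal G^c)=O(1)$ over the whole epoch.

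**Reporting regret.** On $\mathcal G$, every exploitation slot without a collision uses an allocation of $\mathcal A^*$. A hop from $i$ to $j$ wastes at most $(\lambda_i+\lambda_j)R_+$, so a report wastes at most $4R_+$. There are at most $H/\tau$ reports, whose total waste is at most $8S$.

**Imbalance regret.** Once the matching phase ends, the indices $j$ and $s$ in (6) are determined by $t$. Put $V=4\chi S^2/\ln2N$. By Lemmas 5.3 and 5.4, on $\mathcal G$ the scheduled rewards of each agent in a batch have total variance at most $V$. Whether a batch has this property is determined when it starts.

Condition on any history at the start of a batch with this property. Each coordinate of its noise $\xi$ is a sum of independent centered variables bounded by $B$. Thus $\mathbb Ee^{\pm\theta\xi_n}\le e^{\theta^2V}$ for $0<\theta\le1/B$. Taking $\theta=\sqrt{\ln(2N)/V}$ gives
$$\mathbb E\|\xi\|_\infty\le\frac{\ln2N}{\theta}+\theta V=4\sqrt\chi\,S .$$
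By (6), $\mathbb E[D(Y)\mathbf 1_{\mathcal G}]\le16\sqrt\chi\,S+o(S)$.

Altogether, epoch $k$ contributes at most $25\sqrt\chi\,S$. Since $D$ is subadditive, (1) is at most the sum of these contributions over the epochs with $2^k\le T+1$. The sum is geometric and $(1-2^{-1/3})^{-1}<5$. This proves Theorem 5.1. ∎

## 6 Sharpness and the role of the assumptions

### 6.1 Identical distributions

For identical distributions and $N>M$, we have $\chi=1$ and $\gamma\ge1/2$. Theorem 3.1 then gives the rate $(\sigma^2RMT/N)^{1/3}$ with a universal constant. A threshold rule in the spirit of [10] attains it.

**Proposition 6.1 (Optimal dependence on all parameters).** Let $N>M$, and let all rewards have one law with known mean $R$ and variance $\sigma^2$. Some collision-only protocol satisfies, for all $T$,
$$\operatorname{Reg}(T)\le C_0+150\,(\sigma^2RMT/N)^{1/3}.$$

*Proof.* Use the same ordering and epochs. In an epoch of length $H$, put $\ell=\lceil(\sigma^2\rho^*H)^{1/3}/R\rceil$ and $d=\ell R$. The default schedule cycles through the $M$-subsets of agents. Call agent 1 the *bank* and the others *clients*. In a *transfer*, one agent cedes to another $\ell$ slots in which the latter would be idle.

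Divide the epoch into frames of $O(\ell)$ slots. Each frame reserves disjoint slots for the following, in this order:

- each client may send a sign to the bank;
- the bank may send a sign to each client;
- each client may make two transfers in either direction with the bank.

A sign is sent by colliding in one of two reserved slots in which the receiver is active. Unused reservations follow the default schedule.

Let $Y_n$ be agent $n$'s utility in the epoch, and let $Z_n$ be $Y_n$ minus $R$ times the number of slots allotted to her so far. In each of the first six frames, every client makes a transfer to the bank. Afterwards, integer counters $J_1,\ldots,J_N,J$, initially zero, are updated once per frame.

- If $|Z_n-dJ_n|\ge d$ at the start of the frame, agent $n$ moves $J_n$ one step toward $Z_n/d$. A client signals the step. She makes a transfer to the bank after an increase and receives one after a decrease.
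- If now $|\sum_nJ_n-NJ|\ge N$, the bank moves $J$ one step toward $\sum_nJ_n/N$ and signals all clients. Each receives a transfer after an increase and makes one after a decrease.

After the updates, $|\sum_nJ_n-NJ|<N$. Stop the analysis when some $Z_n$ first moves by more than $d/10$ within one frame. A frame contains $O(1)$ signals, so by Azuma's inequality this has probability $O(1/H)$. Until then, $|Z_n-dJ_n|\le2d$.

*Imbalance.* In the first six frames, $D(Y)\le8d$. At a later slot $t$ of the epoch, put $c=\rho^*t+(J-6)d$. Up to $O(1)$ and the transfers pending in the current frame,
$$Y_n-c=Z_n-dJ_n\quad(n\ne1),\qquad Y_1-c=Z_1-dJ_1+\Bigl(6N+\sum_nJ_n-NJ\Bigr)d .$$
Hence $|Y_n-c|\le5d$ for clients, and $0\le Y_1-c\le10Nd$. The weights are uniform, so $D(Y)\le20d$.

*Waste.* Let $K$ count the steps of $J_1,\ldots,J_N$. The counter $J$ makes at most $K/N$ steps, so there are at most $2K$ signals. Consider the potential $\sum_n(Z_n-dJ_n)^2$. Each step of a $J_n$ lowers it by at least $d^2$. It rises by at most $M\sigma^2$ per slot in expectation, plus $O(d)$ per signal. Thus $\mathbb EK\le2M\sigma^2H/d^2$ for large $H$. A signal wastes at most $2R/N$, so the expected waste is at most $8\sigma^2\rho^*H/d^2\le8d$.

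Each epoch contributes at most $28d+O(1)$. Summing over epochs proves the claim. ∎

### 6.2 Free messages and known horizons

**Proposition 6.2 (Two ways to avoid the lower bound).** On every regular instance, the following bounds are achievable without knowledge of the distributions.

(a) With free messages, $\operatorname{Reg}(T)=O(\log^3T)$ for all $T$.

(b) With collisions only, $\operatorname{Reg}(T)=O(\log^2T)$ at one horizon $T$ given in advance.

*Proof.* Run the exploration and matching phases with parameter $k$. Then play batches of lengths $\tau_j\ge k^2$ with $\tau_{j+1}\ge\tau_j/3$. Before each batch, share $Y$ rounded to integers and use it as $q^j$. Over collisions this takes $O(k)$ slots. Plan as in Section 4.4, but without $x^\circ$.

On $\mathcal G$ we have $\hat{\mathcal A}=\mathcal A^*$ and
$$\|q^{j+1}-\bar q^j\|_\infty=O\bigl(\tau_jk^{-1/2}+\sqrt{k\tau_j}+k\bigr)=o(\tau_{j+1}).$$
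By induction, Lemma 5.2(b) gives $D(\bar q^j)=0$ for every $j$. The batches therefore have no waste, and the imbalance during batch $j$ is $O(\tau_j)$.

For (a), take $\tau_j=k^2$ throughout epoch $k$, which then contributes $O(k^2)$. For (b), use a single epoch with $k=\lceil\log_2T\rceil$. Let each batch take half of the remaining slots, and idle once fewer than $2k^2$ remain. There are $O(k)$ batches, and the last has length $O(k^2)$. ∎

### 6.3 The remaining instances

**Proposition 6.3 (Both assumptions are needed).**

(a) If the instance is not regular, even a controller who knows it has $\operatorname{Reg}(T)=\Omega(\sqrt T)$.

(b) If it is regular but not contested, agents who know it can achieve $\operatorname{Reg}(T)=O(1)$ with a fixed schedule.

*Proof.* (a) Let $\lambda\ne\lambda'$ be weight vectors and put $Z=\langle\lambda-\lambda',X(T)\rangle$. Since
$$\min_nU_n(T)\le T\rho^*+\min\{\langle\lambda,X(T)\rangle,\langle\lambda',X(T)\rangle\},$$
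we have $\operatorname{Reg}(T)\ge\mathbb E|Z|/2$. If $\operatorname{Reg}(T)\le T\rho^*/2$, then $\mathbb EU_n(T)\ge T\rho^*/2$ for all $n$, so $\mathbb EZ^2\ge\|\lambda-\lambda'\|_2^2\,v_-T\rho^*/2$. Also $\mathbb EZ^4=O(T^2)$. The Paley–Zygmund inequality gives $\mathbb E|Z|=\Omega(\sqrt T)$.

(b) Here $\lambda$ is concentrated on one agent $i$. Every solvable linear program has a strictly complementary pair of optimal solutions [14]. Hence some mixture $x$ on $\mathcal A^*$ has $\mu_n(x)>\rho^*$ for all $n\ne i$. Play $x$ forever, interleaved as in Section 4.4. There is no waste, and
$$\mathbb ED(U(T))\le\sum_{n\ne i}\mathbb E\bigl(U_i(T)-U_n(T)\bigr)^+=O(1),$$
because each difference has mean $-\Omega(T)$ and variance $O(T)$. ∎

## 7 Conclusion

A fixed fair assignment needs no further communication once it has been found. A fair division of time must keep correcting for the agents' luck, and each correction costs a collision. On every regular contested instance, this makes the optimal regret over all horizons $\Theta(T^{1/3})$. The near-logarithmic guarantee of [1] therefore cannot be extended to realized totals under arm sharing.

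It remains open whether the rate can be attained with polynomial local computation and without sharing estimates. We also do not know whether some heterogeneous instances require the factor $(\log N)^{1/3}$, or what the exact constant is for two agents on one arm.
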